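# Switching Between Three Convex Learners Can Fail to Converge: A Negative Solution of the Nonlinear Amemiya–Ando Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents take turns updating one parameter, each on its own data. Their convex losses have a common minimizer, and every agent is selected infinitely often. Must the predictions converge? For agents that project onto their solution sets, this is the long-standing problem of weak convergence of unrestricted products of projections in Hilbert space. It was answered positively for subspaces by Amemiya and Ando (1965) and for three convex sets by Dye and Reich (1992). We show that the answer is negative for four closed convex cones, and for three agents running gradient descent. With one more agent, a fixed prediction can stay wrong forever. All four numbers of agents are the smallest possible. The gradient counterexamples survive every dwell time and the performance-based fusing of the Switched Online Learning Algorithm (SOLA). We also determine exactly how fast repeated updates must be discounted to obtain convergence under every selecting signal.

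## 1 Introduction

Agents with heterogeneous data need each other because none of them can identify the model alone. A simple way to cooperate is to pass a single parameter around and let the active agent improve it on its own data. The order of the agents is often dictated by the arrival of data, so one would like convergence for every order.

Gadginmath, Tripathi and Pasqualetti (2023) formalized this scheme as SOLA. Their analysis assumes strong convexity, contracting local algorithms and an average dwell time. We study the case in which the local losses are only convex, so that an agent's data may leave many directions undetermined. This case contains a classical open problem of nonlinear analysis, which we settle.

### 1.1 Problem Statement

Let $\mathcal H$ be a separable real Hilbert space. The prediction of a parameter $x\in\mathcal H$ on a feature vector $v$ is $\langle v,x\rangle$. Convergence of all predictions is therefore weak convergence, written $\rightharpoonup$. Agent $i\in\{1,\dots,M\}$ has a loss $F_i\ge0$, and the agents want to solve

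$$\min_x\ F(x)=\sum_{i=1}^M F_i(x).$$

A *selecting signal* $\sigma(k)$ names the active agent at time $k$. It is *fair* if it selects every agent infinitely often. We ask whether fairness guarantees weak convergence to a solution when the losses have a common minimizer.

An important special case is $F_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ with $C_i$ closed and convex. A unit gradient step is then the nearest point projection $P_{C_i}$, and the question becomes the following.

> **Nonlinear Amemiya–Ando problem.** Suppose $C_1\cap\dots\cap C_M\neq\emptyset$. Does $x(k)=P_{C_{\sigma(k)}}x(k-1)$ converge weakly for every fair $\sigma$?

### 1.2 Related Work

Weak convergence holds for cyclic selection (Bregman, 1965) and, more generally, for bounded return times (see Bauschke and Borwein, 1996). In finite dimension every fair signal works (Elsner, Koltracht and Neumann, 1992). Such iterations also model continual learning (Evron et al., 2022).

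For arbitrary fair signals in Hilbert space, Amemiya and Ando (1965) proved weak convergence for any finite number of subspaces. Bruck (1982) studied nonlinear extensions, and Dye and Reich (1992) proved weak convergence for three convex sets. Borodin and Kopecká (2022) analyzed the possible weak cluster points and recorded the general problem as open. Theirs is the latest account known to us.

The earlier counterexamples concern convergence in norm. Baillon (1978) gave one for a convex gradient flow, and Hundal (2004) for two convex sets. Paszkiewicz (2012) gave one for five subspaces, and Kopecká and Müller (2014) for three. All of these trajectories converge weakly.

We borrow several ideas from this literature:

- Driving an iterate through new directions by a rapidly flattening convex function comes from Baillon and Hundal.
- Concatenating nearly lossless quarter turns with summable errors comes from Paszkiewicz.
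- Our condition (S1) below is a colored form of self-contractedness (Daniilidis, Ley and Sabourau, 2010).

The new ingredient is a three-colored path that can be traversed infinitely often, which makes the iterate return to a direction it has already left.

### 1.3 Contributions

We solve the nonlinear Amemiya–Ando problem in the negative for every $M\ge4$. We also construct three smooth convex losses on which SOLA fails to converge weakly, whatever dwell time is imposed. Together with the positive results for few agents, this gives the complete picture below.

| Local step | Weak convergence always holds | It can fail, but some weak cluster point is a solution | Possibly no weak cluster point is a solution |
|---|---|---|---|
| Gradient step of constant size | $M\le2$ | $M=3$ | $M\ge4$ |
| Projection | $M\le3$ | $M=4$ | $M\ge5$ |

Finally, we give a necessary and sufficient condition for a counter-based fusing rule to converge under every fair signal.

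## 2 Switched Online Learning with Convex Losses

Agent $i$ uses the local algorithm $\mathcal A^i(x)=x-\nabla F_i(x)$. SOLA mixes its proposal with the current parameter through a *fusing variable* $\alpha(k)\in[0,1]$:

$$x(k)=\alpha(k)\,\mathcal A^{\sigma(k)}(x(k-1))+(1-\alpha(k))\,x(k-1).\tag{1}$$

A smaller learning rate amounts to a smaller $\alpha(k)$. The fusing variable may depend on the data and the past in any way.

Let $1\ge\beta(1)\ge\beta(2)\ge\dots>0$. We say that $\alpha$ *respects the floor* $\beta$ if $\alpha(k)\ge\beta(k)$ whenever $\sigma(k)=\sigma(k-1)$.

**Remark 1 (Performance-based fusing).** Gadginmath et al. take $\alpha(k)=P^+/(P^++P^-)$. Here $P^+$ is the performance of the proposal on the active agent's data, and $P^-$ is the performance of $x(k-1)$ on the previous agent's data. Suppose performance is a decreasing function of the local loss, such as their choice $1/F_i$. Under (A1) below, a gradient step does not increase that loss. Their rule therefore respects the floor $\beta\equiv\frac12$. Schedules such as $1/k$ and $1/\sqrt k$ also respect floors with divergent sum.

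## 3 Design of the Selecting Signal and the Fusing Variable

We make two assumptions.

**(A1)** Each $F_i\ge0$ is convex and has a 1-Lipschitz gradient.

**(A2)** The sets $S_i=\{F_i=0\}$ have a nonempty intersection $\mathcal S$.

Under (A1), every map $x\mapsto x-\alpha\nabla F_i(x)$ with $\alpha\in[0,1]$ is nonexpansive, and $\nabla F_i$ is 1-cocoercive (Bauschke and Combettes, 2017). With $G_k=\nabla F_{\sigma(k)}(x(k-1))$, cocoercivity gives

$$\|x(k)-p\|^2\le\|x(k-1)-p\|^2-\alpha(k)\|G_k\|^2\qquad\text{for all }p\in S_{\sigma(k)}.\tag{2}$$

The distance to any solution is thus a common weak Lyapunov function for all agents. Our main results show that this is not enough.

**Theorem 1 (SOLA can fail under any dwell time).** Let $\sum_k\beta(k)=\infty$, and let $\tau\ge1$ be an integer.

(a) There are three losses on $\ell^2$ satisfying (A1) and (A2), a point $x(0)$, a unit vector $v$, a constant $c>0$, and a fair signal that holds each selected agent for at least $\tau$ steps, such that
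$$\liminf_k\,\langle v,x(k)\rangle\le c,\qquad \limsup_k\,\langle v,x(k)\rangle\ge3c$$
for every fusing variable that respects $\beta$.

(b) With four losses, the same objects can be chosen so that $\langle v,x(k)\rangle=2c$ for all $k$, while $\langle v,p\rangle\le0$ for all $p\in\mathcal S$. Moreover $\inf_kF(x(k))>0$, so the regret $\sum_{k\le K}(F(x(k))-\min F)$ grows linearly.

**Theorem 2 (The nonlinear Amemiya–Ando problem has a negative answer).**

(a) There are four closed convex cones in $\ell^2$, one of them a hyperplane, a starting point and a fair signal for which $x(k)=P_{C_{\sigma(k)}}x(k-1)$ does not converge weakly.

(b) There are five closed convex cones, a starting point and a fair signal for which no weak cluster point lies in the intersection of the cones.

Appendix A constructs the path behind both theorems, and Appendix B proves them. Examples with more agents are obtained by adding agents with zero loss.

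The next statement shows that the numbers of agents cannot be lowered. For three projections it is the theorem of Dye and Reich. The proof in Appendix C follows the cluster point argument of Borodin and Kopecká, and we claim no novelty for it.

**Proposition 3 (Few agents).** Assume (A1), (A2) and a fair signal. Put $q=2$ for gradient steps with constant $\alpha\in(0,1]$, and $q=3$ for projections. If $M\le q$, then $x(k)$ converges weakly to a point of $\mathcal S$. If $M=q+1$, then some weak cluster point lies in $\mathcal S$.

Since slow switching does not help, we turn to the fusing variable. Split time into consecutive *rounds*, each of which ends as soon as every agent has been selected in it. Let $m(k)$ count the selections of agent $\sigma(k)$ in the current round, up to and including time $k$.

**Theorem 4 (Exact condition for counter-based fusing).** Let $\alpha(k)=\beta(m(k))$. Then (1) converges weakly to a solution, for every instance satisfying (A1) and (A2), every starting point and every fair signal, if and only if $\sum_m\beta(m)<\infty$.

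Necessity follows from Theorem 1. Sufficiency adapts the classical argument for bounded return times. The details are in Appendix C.

**Remark 2 (What must be controlled).** Convergence is guaranteed by bounding the total weight that an agent receives while another agent waits. The weights $1/m^2$ are safe for every fair signal, and the weights $1/m$ are not.

## 4 Two Test Cases

### 4.1 Linear and one-sided regression

For consistent least squares problems and constant $\alpha$, the updates are nonnegative self-adjoint contractions about a solution. The theorem of Amemiya and Ando covers such maps, so the predictions converge for any number of agents. The losses in Theorem 1 have the form

$$F_i(x)=\tfrac12\sum_n\lambda_n\min\{\langle\nu_n,x\rangle,0\}^2,\qquad\|\nu_n\|=1,\quad\lambda_n\ge0,\quad\sum_n\lambda_n\le1.$$

Replacing linear equations by linear inequalities is therefore enough to destroy convergence.

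### 4.2 Finitely many features

With constant $\alpha$, convergence holds in each fixed $\mathbb R^n$, but it is not uniform in $n$.

Take the example of Theorem 1(b), and use homogeneity to scale it so that $\|x(0)\|=1$. Given $N$, restrict the losses to the span of $v$ and the iterates of the first $N$ rounds. All gradients used in these rounds lie in that span, so the iterates do not change. We obtain a finite-dimensional instance that completes $N$ rounds while the loss and one prediction error stay above a constant independent of $N$.

## 5 Conclusions and Future Work

A common solution, a common metric and a fair signal do not make switched convex learning converge, and no dwell time repairs this. The failure starts at exactly three gradient agents or four projecting agents. Summable discounting within rounds removes it.

Our signals have very rapidly growing return times, and we have not determined the slowest growth that permits divergence. Another question is how many oscillations are possible in a given finite dimension.

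## Appendix A. A Path That Can Be Traversed Infinitely Often

The three colors below stand for the three agents. We first build paths along which a move of a given color never decreases the inner product with a future point of that color. We then turn them into sequences of projections onto half-spaces.

### A.1 Routes

**Lemma 5.** There are a separable Hilbert space $Y$, a constant $\rho\ge1$, a vector $y^*\ne0$, orthonormal vectors $b_1,b_2,\dots$, and finite polygonal paths $\Gamma_1,\Gamma_2,\dots$, called *routes*, with edges colored $1,2,3$, such that:

**(P1)** Every route lies in the ball of radius $\rho$. Its first edge goes from $0$ to $y^*$ and has color 3, and its last edge has color 2. Consecutive edges have different colors, and all colors occur.

**(P2)** Let an edge of $\Gamma_\ell$ go from $y$ to $y'$. Then $\langle y'-y,q\rangle\ge0$ for every point $q$ on this edge, on a later edge of $\Gamma_\ell$ of the same color, or on an edge of that color in a later route.

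**(P3)** The last vertex of $\Gamma_\ell$ is within $\rho2^{-\ell}$ of the line $\mathbb Rb_\ell$. The vector $b_\ell$ is orthogonal to all other routes and to all points on edges of color 3.

*Proof.* Let $Y$ be the orthogonal sum of $L^2(0,\infty)$ and a space with orthonormal basis $\{f_j,g_j,b_j:j\ge1\}$. Every vertex will have a nonnegative $L^2$ part and nonnegative coordinates. Inner products between vertices are therefore nonnegative, and we call them *overlaps*.

For $s\ge0$, define $\gamma(s)\in L^2(0,\infty)$ by
$$\gamma(s)(u)=2(u-s)e^{-(u-s)}\mathbf 1_{u>s}.$$
Integration gives
$$\langle\gamma(s),\gamma(s')\rangle=\kappa(|s-s'|),\qquad\kappa(t)=(1+t)e^{-t}.$$
The function $\kappa$ is decreasing, with $\kappa(0)=1$, $\kappa(t)\ge e^{-t}$ and $|\kappa'(t)|\le\min\{t,1\}$.

**Step 1: the trunk.** Put $s_j=\log(j+1)$ for $j\ge0$. For $j\ge1$ put
$$\varepsilon_j=s_j-s_{j-1}\le\frac1j,\qquad a_j=2^{-j^2},\qquad\theta_j=\varepsilon_ja_j^2,\qquad\delta_j=\varepsilon_ja_j,\qquad t_j=\sum_{i>j}a_i(f_i+g_i).$$

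*Epoch* $j$ leads from $\gamma(s_{j-1})$ to $\gamma(s_j)$ in $a_j^{-2}$ cycles. Each cycle has four edges, with the indicated colors:
$$\gamma(s)\xrightarrow{3}\gamma(s)+t_j\xrightarrow{1}\gamma(s+\theta_j)+t_j+\delta_jf_j\xrightarrow{3}\gamma(s+\theta_j)+\delta_jf_j\xrightarrow{2}\gamma(s+\theta_j).$$
We call these edges *raise*, *push*, *lower* and *reset*.

The *trunk* is the concatenation of all epochs, except that the very first raise starts at $0$. That edge ends at $y^*=\gamma(0)+t_1$. Two nonzero vertices in epochs at most $m$ have overlap at least $e^{-s_m}=1/(m+1)$. Two nonzero vertices in the same epoch have overlap at least $\frac12$.

**Step 2: the exits.** Choose $1\le j_1<j_2<\cdots$ so that the numbers $T_\ell=s_{j_\ell}$ satisfy
$$T_{\ell+1}\ge T_\ell+1,\qquad\|h_\ell\|\le2^{-\ell},\qquad\text{where }h_\ell=\gamma(T_\ell)\mathbf 1_{(T_{\ell+1},\infty)}.$$
Note that $h_\ell\neq0$. Put $p_\ell=\gamma(T_\ell)-h_\ell$, and for $0\le\phi\le\pi/2$ put
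$$\chi_\ell(\phi)=h_\ell+\cos\phi\;p_\ell+\sin\phi\;\|p_\ell\|\,b_\ell.$$

Let $E=j_{\ell+1}+1$. For a large integer $n$, let $\theta=\pi/(2n)$ and $\delta=\theta/a_E$. *Exit* $\ell$ leads from $\chi_\ell(0)=\gamma(T_\ell)$ to $\chi_\ell(\pi/2)$ in $n$ cycles
$$\chi_\ell(\phi)\xrightarrow{1}\chi_\ell(\phi+\theta)+\delta g_E\xrightarrow{2}\chi_\ell(\phi+\theta).$$
Any two of its vertices have overlap at least $\|h_\ell\|^2$. We take $n$ so large that $2n\delta^2\le\|h_\ell\|^2$.

The unscaled route $\ell$ consists of epochs $1,\dots,j_\ell$ followed by exit $\ell$. All its vertices have norm at most 2.

**Step 3: overlaps decrease very little.** To each edge from $y$ to $y'$ we assign a number $\eta\ge0$ such that
$$\langle y,q\rangle\le(1+\eta)\langle y',q\rangle\tag{3}$$
for all endpoints $q$ of the edges listed in (P2). We may assume $q\ne0$. For a trunk vertex $q$, we write $\gamma(s')$ for its $L^2$ part and $j'$ for its epoch.

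*Raise.* No overlap decreases, so $\eta=0$.

*Push in epoch $j$.* There are four kinds of vertices $q$ of color 1.

- If $j'>j$, then $s'\ge s+\theta_j$, and the overlap does not decrease.
- If $j'<j$, then $q$ has $f_j$-coordinate $a_j$. The overlap changes by at least $-\theta_j+\delta_ja_j=0$.
- If $j'=j$, the overlap decreases by at most $\theta_j\varepsilon_j$.
- If $q$ belongs to the exit $\ell'$ of the current or a later route, then $s+\theta_j\le T_{\ell'}$. The $L^2$ part of $q$ is a nonnegative combination of $\gamma(T_{\ell'})$ and $h_{\ell'}$. The overlap with $\gamma(T_{\ell'})$ increases. So does the overlap with $h_{\ell'}$, because $\gamma(s)(u)$ increases in $s$ when $u\ge s+1$.

Thus $\eta=2\theta_j\varepsilon_j$ works.

*Lower in epoch $j$.* Here $q$ is a trunk vertex. Its $f_i$- and $g_i$-coordinates lie in $[0,a_i]$ and vanish for $i<j'$. With $m=\max\{j+1,j'\}$, the decrease is
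$$\langle t_j,q\rangle\le2\sum_{i\ge m}a_i^2\le4a_m^2.$$
The new overlap is at least $1/(m+1)$. Since $(m+1)a_m^2$ decreases in $m$, we may take $\eta=4(j+2)a_{j+1}^2$.

*Reset in epoch $j$.* The only vertices of color 2 with a nonzero $f_j$-coordinate belong to epoch $j$, and that coordinate equals $\delta_j$. Thus $\eta=2\delta_j^2$ works.

*Edge of color 1 in exit $\ell$.* Its direction lies in the span of $p_\ell,b_\ell,g_E$, which is orthogonal to all later exits. The remaining vertices of color 1 are of three kinds.

- A trunk vertex with $j'\ge E$ has $s'\ge T_{\ell+1}$. It is orthogonal to $p_\ell$, so its overlap does not decrease.
- A trunk vertex with $j'<E$ has $g_E$-coordinate $a_E$. Its overlap changes by at least $-\theta+\delta a_E=0$.
- Among the current and later vertices of exit $\ell$, only the starting point of the edge loses overlap. It loses at most $\theta^2/2\le\delta^2$.

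Thus $\eta=\delta^2/\|h_\ell\|^2$ works.

*Edge of color 2 in exit $\ell$.* The only vertices of color 2 with a nonzero $g_E$-coordinate belong to this exit. Again $\eta=\delta^2/\|h_\ell\|^2$ works.

**Step 4: scaling.** The sum of the numbers $\eta$ along any route is at most
$$\sum_{j\ge1}\bigl(4\varepsilon_j^2+(j+2)16^{-j}\bigr)+1\le8.$$
Multiply each vertex by the product of the factors $1+\eta$ over the edges that lead up to it in its route. These multipliers lie in $[1,e^8]$.

The direction of a scaled edge is a positive multiple of $(1+\eta)y'-y$. Hence (3) gives (P2) at endpoints, and by linearity along edges. Properties (P1) and (P3) hold by construction, with $\rho=2e^8$. ∎

### A.2 From routes to projections

The norm increases along a route, whereas a projection onto a cone cannot increase it. We pay for the increase from a *reservoir* that lies in fresh orthogonal directions. By (P3), almost the whole vector lies in fresh directions at the end of a route, so it can serve as the next reservoir.

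**Lemma 6.** In a separable Hilbert space there are bounded sequences $x_n\ne x_n^+$ and colors $i(n)\in\{1,2,3\}$ such that, with $d_n=x_n^+-x_n$:

**(S1)** $\langle d_n,x_n^+\rangle=0$. If $m>n$ and $i(m)=i(n)$, then $\langle d_n,x_m\rangle\ge0$ and $\langle d_n,x_m^+\rangle\ge0$.

**(S2)** $\sum_n\|x_{n+1}-x_n^+\|<\infty$.

**(S3)** Every color occurs infinitely often, and both $0$ and $y^*$ are weak cluster points of $(x_n)$.

*Proof.* Put $R=\rho+1$. We lift the routes in order.

**The lift.** Let $\Gamma_\ell$ have vertices $y_0=0,y_1,\dots,y_J$. Adjoin new orthonormal vectors $w_1,\dots,w_J$, orthogonal to $Y$ and to all vectors adjoined earlier. We also use a unit vector $w_0$. For $\ell=1$ it is new as well. For $\ell>1$ it is handed over by the previous route, as described below, and it lies in the span of $b_{\ell-1}$ and that route's last new vector. In both cases $w_0,\dots,w_J$ are orthonormal, and orthogonal to $\Gamma_\ell$ and to all later routes.

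Take an integer $m\ge2$ and put $\omega=\pi/(2m)$. Replace edge $j$, with direction $u=y_j-y_{j-1}$, by the points $x=y+\zeta w$, where
$$y=y_{j-1}+\frac lm u,\qquad w=\cos(l\omega)\,w_{j-1}+\sin(l\omega)\,w_j,\qquad l=0,\dots,m.$$

The scalars $\zeta$ are defined backward along the route, starting from $\zeta=(R^2-\|y_J\|^2)^{1/2}\ge1$ at its end. For consecutive points $x=y+\zeta w$ and $x^+=y^++\zeta^+w^+$, set
$$\zeta\cos\omega=\zeta^++\frac{\xi}{\zeta^+},\qquad\xi=\frac{\langle u,y^+\rangle}m.\tag{4}$$
By (P1) and (P2), $0\le\xi\le2\rho^2/m$. Thus $\zeta\ge\zeta^+\ge1$.

The pairs $(x,x^+)$ inherit the color of their edge. Listed route after route, they are the pairs $(x_n,x_n^+)$.

**Proof of (S1).** Let $d=x^+-x$. By (4),
$$\langle d,x^+\rangle=\xi+(\zeta^+)^2-\zeta\zeta^+\cos\omega=0.$$
Let $x'=y'+\zeta'w'$ be a later point on the same edge, with $w'$ at angle $\phi\in[0,\pi/2]$ beyond $w^+$. Then $\langle u,y'\rangle/m\ge\xi$ and $\zeta'\le\zeta^+$. Therefore
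$$\langle d,x'\rangle=\frac{\langle u,y'\rangle}m+\zeta'\bigl[(\zeta^+-\zeta\cos\omega)\cos\phi+\zeta\sin\omega\sin\phi\bigr]\ge\xi-\frac{\zeta'}{\zeta^+}\,\xi\ge0.$$

Now let $x'=y'+\zeta'w'$ lie on a later edge of the same color. We claim that $w'\perp d$. Within one route this holds because the two edges are not consecutive.

In a later route, the only possible exception is the first edge of $\Gamma_{\ell+1}$, whose reservoir involves $b_\ell$ and $w_J$. That edge has color 3. Edges of color 3 are orthogonal to $b_\ell$ by (P3), and they do not use $w_J$, because the last edge has color 2. This proves the claim.

The reservoir part of $d$ is orthogonal to $y'$. Hence $\langle d,x'\rangle=\langle u,y'\rangle/m\ge0$ by (P2).

**Choice of $m$.** Since $(\cos\omega)^{-m}\le2$, equation (4) gives $\zeta\le2^J(R+2J\rho^2)$, uniformly in $m$. For a fixed route it follows that $\zeta-\zeta^+=O(1/m)$ and $\|d\|=O(1/m)$.

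The route has $Jm$ steps, each with $\|x\|^2=\|x^+\|^2+\|d\|^2$, and its last point has norm $R$. We can thus choose $m$ so that all its norms lie in $[R,R+2^{-\ell}]$. In particular, its first point is $\zeta w_0$ with $|\zeta-R|\le2^{-\ell}$.

**Proof of (S2) and (S3).** By (P3), the last lifted point is within $\rho2^{-\ell}$ of the plane spanned by $b_\ell$ and $w_J$. Its projection onto this plane is nonzero, and we hand over the normalized projection as the next $w_0$. The gap between the two lifted routes is then at most $(2\rho+1)2^{-\ell}$. There are no gaps within a route, so (S2) holds.

Each lifted route contains points $\zeta w_0$ and $y^*+\zeta'w_1$ with $\zeta,\zeta'\le R+1$. The vectors $w_0$ of different routes are orthonormal, and so are the vectors $w_1$. Together with (P1), this gives (S3). ∎

## Appendix B. Proofs of Theorems 1 and 2

Take the sequences of Lemma 6, and identify their space with $\ell^2$. Let $B$ bound their norms, and put $\nu_n=d_n/\|d_n\|$. By (S1), $\|d_n\|\le B$.

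### B.1 The losses

Set $\lambda_1=\frac12$ and $K_0=0$. Given $\lambda_n$ and $K_{n-1}$, use $\sum_k\beta(k)=\infty$ to choose $N_n\ge\tau$ with
$$\lambda_n\sum_{l=2}^{N_n}\beta(K_{n-1}+l)\ge2n.\tag{5}$$
Then put $K_n=K_{n-1}+N_n+\tau$ and $\lambda_{n+1}=2^{-n}\lambda_n/N_n$. These choices give
$$\sum_n\lambda_n\le1,\qquad\sum_{m>n}\lambda_m\le\frac{2^{-n}}{N_n}.$$

For $i=1,2,3$, define
$$F_i(x)=\frac12\sum_{n:\,i(n)=i}\lambda_n\min\{\langle\nu_n,x\rangle,0\}^2.$$
These losses satisfy (A1) and (A2). Their solution set is the closed convex cone
$$\mathcal S=\{x:\langle\nu_n,x\rangle\ge0\text{ for all }n\}.$$

Let $z$ lie on the segment $[x_n,x_n^+]$. By (S1), the terms of $F_{i(n)}$ with index below $n$ have zero gradient at $z$, and the term with index $n$ has gradient $\lambda_n(z-x_n^+)$. Therefore
$$\bigl\|\nabla F_{i(n)}(z)-\lambda_n(z-x_n^+)\bigr\|\le\frac{B2^{-n}}{N_n}.\tag{6}$$

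### B.2 The test vector

We claim that $y^*\notin\mathcal S$. Otherwise $\langle y^*,d_n\rangle\ge0$ for all $n$. By (S2), the bounded sequence $\langle y^*,x_n\rangle$ would be nondecreasing up to summable errors, and hence convergent. By (S3), however, both $0$ and $\|y^*\|^2$ are cluster values of this sequence.

Let $v$ be the unit vector in the direction of $y^*-P_{\mathcal S}y^*$. Since $\mathcal S$ is a closed convex cone,
$$\langle v,p\rangle\le0\quad\text{for all }p\in\mathcal S,\qquad4c:=\langle v,y^*\rangle>0.$$
Choose $n_0$ such that
$$\sum_{n\ge n_0}\bigl(2B2^{-n}+\|x_{n+1}-x_n^+\|\bigr)\le c.\tag{7}$$

### B.3 Proof of Theorem 1

(a) Start at $x(0)=x_{n_0}$. For $n=n_0,n_0+1,\dots$, select agent $i(n)$ for a block of $N_n$ steps. This signal is fair and has dwell time at least $\tau$. Let $X_n$ be the iterate just before block $n$.

Fix the realized values $\alpha_1,\dots,\alpha_{N_n}$ of the fusing variable in this block. At most $K_{n-1}$ steps precede the block, so $\alpha_l\ge\beta(K_{n-1}+l)$ for $l\ge2$. Define comparison points by
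$$z_0=x_n,\qquad z_l=z_{l-1}-\alpha_l\lambda_n(z_{l-1}-x_n^+).$$
They stay on $[x_n,x_n^+]$, and (5) gives $\|z_{N_n}-x_n^+\|\le Be^{-2n}$.

By (6), the map $I-\alpha_l\nabla F_{i(n)}$ sends $z_{l-1}$ to within $B2^{-n}/N_n$ of $z_l$. This map is nonexpansive, so
$$\|X_{n+1}-x_n^+\|\le\|X_n-x_n\|+2B2^{-n}.\tag{8}$$
With (7), we obtain
$$\|X_n-x_n\|\le c\qquad\text{for all }n\ge n_0.\tag{9}$$
By (S3), the sequence $\langle v,x_n\rangle$ has cluster values $0$ and $4c$. Part (a) follows.

(b) Add a real coordinate $t$, which the first three losses ignore, and start it at $t=2c$. Give a fourth agent the loss
$$F_4(x,t)=\tfrac14\max\{t-\langle v,x\rangle,0\}^2.$$
Assumptions (A1) and (A2) still hold.

Select this agent for $\tau$ steps just before each block $n>n_0$ with $\langle v,x_n\rangle\ge3c$. There are infinitely many such blocks, and the numbers $K_n$ already allow for the extra steps. By induction, (9) holds at these times, so $\langle v,X_n\rangle\ge2c$ and the fourth agent does not move the iterate.

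Hence $t=2c$ forever, while every solution satisfies $t\le\langle v,x\rangle\le0$. The unit vector of the new coordinate is the required test vector.

By (2), all iterates lie in a bounded closed convex subset of $\{t=2c\}$. This set is weakly compact and contains no solution. Since $F$ is weakly lower semicontinuous, its minimum on the set is positive. ∎

### B.4 Proof of Theorem 2

Use the losses above, with $\beta\equiv1$ and $\tau=1$. Let $Q_i=(I+\nabla F_i)^{-1}$ be the proximal map of $F_i$, which is nonexpansive. We first show that (8) also holds when block $n$ applies $Q_{i(n)}$ a total of $N_n$ times.

Take the comparison points
$$z_l=x_n^++(1+\lambda_n)^{-l}(x_n-x_n^+).$$
By (6), $z_l+\nabla F_{i(n)}(z_l)$ is within $B2^{-n}/N_n$ of $z_{l-1}$. Applying $Q_{i(n)}$ gives
$$\|Q_{i(n)}z_{l-1}-z_l\|\le B2^{-n}/N_n.$$
Moreover $\lambda_nN_n\ge2n$ by (5), so $\|z_{N_n}-x_n^+\|\le Be^{-n}$. Thus (8) and (9) hold for proximal steps.

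(a) The function $\sqrt{2F_i}$ is continuous and positively homogeneous. It is convex because it is the $\ell^2$ norm of a sequence of nonnegative convex functions. Hence
$$C_i=\{(x,h):h\ge\sqrt{2F_i(x)}\}\quad(i=1,2,3),\qquad C_4=\{(x,h):h=0\}$$
are closed convex cones in $\ell^2\oplus\mathbb R\cong\ell^2$.

Projecting $(x,0)$ onto $C_i$ amounts to minimizing $\|x'-x\|^2+2F_i(x')$ over $x'$. Therefore
$$P_{C_4}P_{C_i}(x,0)=(Q_ix,0).$$
Start at $(x_{n_0},0)$, and let block $n$ apply $P_{C_4}P_{C_{i(n)}}$ a total of $N_n$ times. The signal is fair. By (9), the inner product of the iterate with $(v,0)$ has lower limit at most $c$ and upper limit at least $3c$.

(b) Add the coordinate $t$ with initial value $2c$, and replace each $C_i$ by $C_i\times\mathbb R$. Let $C_5=\{(x,h,t):t\le\langle v,x\rangle\}$, and select it at the same places as agent 4 in Section B.3. It never moves the iterate. Every weak cluster point then has $t=2c$, while the intersection of the five cones lies in $\{t\le0\}$. ∎

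## Appendix C. Proofs of Proposition 3 and Theorem 4

We use Opial's lemma (see Bauschke and Combettes, 2017): if $\|x(k)-p\|$ converges for every $p\in\mathcal S$, and all weak cluster points lie in $\mathcal S$, then $x(k)$ converges weakly to a point of $\mathcal S$. The first hypothesis always holds by (2). We also use the convexity bound $F_i(x)\le\langle\nabla F_i(x),x-p\rangle$ for $p\in\mathcal S$.

*Proof of Proposition 3.* In the projection case, take $F_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $\alpha=1$. There we may assume $M\ge2$ and delete immediate repetitions from $\sigma$, since they have no effect.

By (2), $G_k\to0$. The steps therefore tend to zero, and $F_{\sigma(k)}(x(k-1))\to0$. Weak lower semicontinuity gives, for every fixed integer $l$,
$$x(k_j)\rightharpoonup z\ \text{ and }\ \sigma(k_j+l)=i\text{ for all }j\quad\Longrightarrow\quad z\in S_i.\tag{10}$$

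Let $W$ be the set of weak cluster points, which is nonempty and weakly compact. Suppose $z\in W\setminus\mathcal S$, with $x(k_j)\rightharpoonup z$, and let $I=\{i:z\in S_i\}$. Let $l_j+1$ be the first time after $k_j$ at which the selected agent is outside $I$. By (10), $l_j\ge k_j+2$ for large $j$.

Pass to a subsequence on which $x(l_j)\rightharpoonup z'$ and the agents at times $l_j-1$, $l_j$, $l_j+1$ are fixed. At least $q$ of these agents are distinct. By (10), $z'$ lies in at least $q$ of the sets $S_i$, including one that does not contain $z$.

By (2), $\|x(l_j)-z\|\le\|x(k_j)-z\|$. Square both sides and expand about any $p\in\mathcal S$. Since $\|x(k)-p\|$ converges, we get $\langle z'-z,z-p\rangle\ge0$. Hence
$$\|z'-p\|^2\ge\|z-p\|^2+\|z'-z\|^2.\tag{11}$$

If $M\le q$, then $z'\in\mathcal S$, and (11) with $p=z'$ gives $z=z'$, a contradiction. So $W\subset\mathcal S$, and Opial's lemma applies.

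If $M=q+1$, suppose that $W\cap\mathcal S=\emptyset$. The points of $W$ that lie in $q$ of the sets form a nonempty bounded set. Choose a sequence $z_j$ in it along which $\|z_j-p\|$ tends to its supremum. By (11), $\|z_j'-z_j\|\to0$, so $\operatorname{dist}(z_j,S_i)\to0$ for every $i$. Any weak cluster point of $(z_j)$ then lies in $W\cap\mathcal S$, a contradiction. ∎

*Proof of Theorem 4.* Since $m(k)\le k$, the rule respects the floor $\beta$. If $\sum_m\beta(m)=\infty$, Theorem 1 provides a counterexample.

Suppose $A=\sum_m\beta(m)<\infty$. Let $\Delta_j$ be the sum of $\alpha(k)\|G_k\|^2$ over round $j$. By (2), $\Delta_j\to0$.

The weights in a round sum to at most $MA$. By the Cauchy–Schwarz inequality, the path length in round $j$ is at most $\sqrt{MA\Delta_j}$. At the first selection of agent $i$ in that round, its gradient has norm at most $\sqrt{\Delta_j/\beta(1)}$. Since the gradients are Lipschitz, $\nabla F_i(x(k))\to0$ for every $i$ along the whole sequence.

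Thus $F(x(k))\to0$, all weak cluster points lie in $\mathcal S$, and Opial's lemma applies. ∎
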